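\documentclass[aps,prx,onecolumn,10pt]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\chol}{chol}
\DeclareMathOperator{\erf}{erf}

\begin{document}

\title{When Connectivity Structure Becomes Visible in Partial Recordings\\ of Discrete-Time Nonlinear Recurrent Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the random-mode model of Clark, Marschall, van Meegen, and Litwin-Kumar, the spectrum of the couplings shapes collective activity without changing single-neuron statistics. We ask how much of this spectrum can be learned, by any method, from a recording of $n$ out of $N$ neurons over $T$ steps of one trajectory. We consider noiseless discrete-time networks with odd sigmoidal units, independent Gaussian modes of bounded strength, a Gaussian initial state at the mean-field variance, and any fixed coupling strength above the transition to chaos. For $N^{\epsilon}\le T\ll n\le N^{1-\epsilon}$, we prove an asymptotically exact formula for the total variation distance between the recordings produced by any two such spectra with the same coupling strength. The formula contains an infinite sequence of thresholds. Spectra that first differ in the $k$th moment of their squared strengths are indistinguishable when $nT\ll N^{2-2/k}$ and distinguishable when $nT\gg N^{2-2/k}$. The effective rank therefore appears at $nT\sim N$, and nothing further appears until $nT\sim N^{4/3}$. Below this second threshold, an optimal test is a geometrically weighted sum of lagged four-point functions. The equal-time statistic behind the dimension of activity is strictly suboptimal. For recordings with more time steps than neurons, we obtain only partial bounds.
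\end{abstract}

\maketitle

\section{Introduction}

Theories of how wiring determines activity are often used in reverse. One records activity and hopes to learn about the wiring. The recording covers a small fraction of the circuit for a limited time, and almost all input to the recorded neurons comes from neurons that are hidden. It is then unclear which features of the connectivity are present in the data at all.

Random recurrent networks are the standard setting for such questions. Mean-field theory describes their single-neuron statistics in continuous \cite{scs} and discrete time \cite{molgedey,moynot}, and a four-point function describes their collective activity and its dimension \cite{cal}. Clark \textit{et al.}\ \cite{rmm} extended this theory to the random-mode model, in which the coupling matrix is a sum of extensively many random rank-one components with prescribed strengths. Their path-integral calculation reaches two conclusions. Single-neuron statistics depend only on the overall coupling strength. The four-point function depends on just one more number, the effective rank.

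Subsequent work has proposed and derived, at a physics level of rigor, the full covariance matrix of networks with independent and identically distributed (i.i.d.) couplings \cite{shen,clarklin}. On the experimental side, the spread of covariances has been used to infer recurrent coupling strength \cite{dahmen}. Zhao \textit{et al.}\ \cite{zhao} found, however, that dimensionality measured over realistic durations discriminates poorly among connectivity structures.

\subsection{Inferring connectivity structure from a recording}

These studies compute particular statistics of activity, which leaves three questions open. Is structure that is absent from these statistics absent from the data? How large must a recording be to reveal the effective rank, or anything beyond it? And is the dimension of activity the right quantity to measure? Answering them requires control of the entire law of the recording, over times that grow as a power of $N$, in a regime where nearby trajectories are expected to separate exponentially.

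This paper makes two contributions. Both concern the noiseless discrete-time network of Sec.~\ref{sec:model}, with independent left and right modes of bounded strength, and recordings with $N^\epsilon\le T\ll n\le N^{1-\epsilon}$. Having more neurons than time points is characteristic of the largest imaging experiments \cite{manley}.
\begin{enumerate}
\item An asymptotically exact formula for the error of the best possible test between two connectivity spectra with the same coupling strength (Theorem~\ref{thm:main}). It shows that the moments of the spectrum become visible one at a time, the $k$th at $nT\sim N^{2-2/k}$ (Corollary~\ref{cor}).
\item A proof that, for $nT\ll N^{4/3}$, the four-point function gives an asymptotically optimal test, provided that its time lags are used with the correct weights (Theorem~\ref{thm:four}).
\end{enumerate}
The exponents $2-2/k$ are known from static problems with linear measurements or independent samples \cite{lnw,lw,kv}. We compare with these results in Sec.~\ref{sec:discussion}. Complete proofs are in the Appendices.

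\section{Random-mode model and recordings}
\label{sec:model}

\subsection{Connectivity}

Following Ref.~\cite{rmm}, the coupling matrix is
\begin{equation}
J=\sum_{a=1}^M D_a\,\ell_a r_a^\top ,
\end{equation}
where the entries of $\ell_a,r_a\in\mathbb R^N$ are independent $\mathcal N(0,1/N)$ variables. We call the deterministic list of strengths $D_a\ge0$ the spectrum. Define the coupling strength $g$ and the normalized moments $\kappa_j$ by
\begin{equation}
g^2=\frac1N\sum_a D_a^2,\qquad u_a=\frac{D_a^2}{g^2},\qquad \kappa_j=\frac1N\sum_a u_a^j .
\end{equation}
Thus $\kappa_1=1$, and $1/\kappa_2$ is the effective rank $\alpha\mathrm{PR}^D$ of Ref.~\cite{rmm}. We assume $u_a\le\bar u$ for a constant $\bar u$. Otherwise $M$ and the $D_a$ are arbitrary and may depend on $N$. We also allow i.i.d.\ $\mathcal N(0,g^2/N)$ couplings, for which we set $\kappa_j=0$ for $j\ge2$.

\subsection{Network dynamics}

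The network evolves according to
\begin{equation}
x(t+1)=J\phi(x(t)).
\end{equation}
This is the model of Ref.~\cite{rmm} with its single-neuron functional chosen to be a unit time step. The nonlinearity is odd, smooth, bounded together with each of its derivatives, and strictly concave on $[0,\infty)$, with $\phi'(0)=1$. Examples are $\tanh x$ and $\erf(\sqrt\pi x/2)$.

We fix any $g>1$, the range in which mean-field theory predicts chaos \cite{molgedey}. For standard Gaussian $z$, the equation $q=g^2\,\E\phi(\sqrt q z)^2$ has a unique solution $q>0$. We draw $x(0)\sim\mathcal N(0,qI)$ independently of $J$. The normalized nonlinearity $\psi(z)=g\phi(\sqrt qz)/\sqrt q$ satisfies $\E\psi(z)^2=1$. Set
\begin{equation}
\gamma=(\E\psi'(z))^2=(\E z\psi(z))^2,\qquad \gamma_0=\E\, z\psi(z)\psi'(z).
\end{equation}
Both lie in $(0,1)$: the first by the Cauchy--Schwarz inequality, and the second because $0<z\psi'(z)<\psi(z)$ for $z>0$. They are the factors by which a small overlap between two states, and a small deviation of the variance, shrink in one step. We write $\gamma_{st}=\gamma$ for $s\ne t$ and $\gamma_{tt}=\gamma_0$.

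\subsection{Recordings and distinguishability}

A recording is the $n\times T$ matrix
\begin{equation}
X_o=\big(x_i(t)/\sqrt q\big)_{1\le i\le n,\;1\le t\le T}.
\end{equation}
Recording activations instead is equivalent, since $\phi$ is injective. Consider two spectra with the same $N$ and $g$, and with moments $\kappa_j$ and $\kappa_j'$. Let $\mathsf P$ and $\mathsf P'$ be the laws of $X_o$ over the draw of the modes and the initial state. An experimenter who sees one trajectory of one network, drawn from either ensemble with equal probability, has minimal error probability $[1-\TV(\mathsf P,\mathsf P')]/2$, where $\TV$ is the total variation distance.

We take $N\to\infty$ with $\phi$, $g$, $\bar u$, and $\epsilon>0$ fixed. Unless stated otherwise,
\begin{equation}
N^\epsilon\le T\le n\le N^{1-\epsilon},\qquad T/n\to0 .
\label{eq:regime}
\end{equation}

\section{Information in a recording}
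\label{sec:main}

\subsection{Solution of the testing problem}

For a $T\times T$ matrix $B$, define
\begin{equation}
(\cR^*B)_{st}=\sum_{d\ge0}\gamma_{st}^{\,d}\,B_{s+d,t+d},
\end{equation}
where entries out of range are zero. The \emph{cycle statistic} of order $j$ is the real polynomial
\begin{equation}
\Lambda_j(X)=(nT)^{-j/2}\;\E_{Z'}\tr\Big(\cR^*\big[(X+iZ')^\top(X+iZ')\big]\Big)^j ,
\label{eq:cycle}
\end{equation}
where $Z'$ is an $n\times T$ standard Gaussian matrix. The average over $Z'$ performs Wick ordering. Put
\begin{equation}
\eta=\frac{\sqrt{nT}}{N},\qquad K=\lceil2/\epsilon\rceil,\qquad
\Lambda=\sum_{j=2}^K\frac{N\eta^j}{2j}\,(\kappa_j'-\kappa_j)\,\Lambda_j .
\end{equation}

\begin{theorem}\label{thm:main}
For the model of Sec.~\ref{sec:model}, in the regime \eqref{eq:regime},
\begin{equation}
\TV(\mathsf P,\mathsf P')=\erf\!\Big(\frac{\Delta}{\sqrt8}\Big)+o(1),\qquad
\Delta^2=\sum_{j\ge2}\frac{1+\gamma^j}{2j\,(1-\gamma^j)(1-\gamma^2)^j}\;\frac{(nT)^j}{N^{2j-2}}\;(\kappa_j'-\kappa_j)^2 .
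\label{eq:main}
\end{equation}
If $\Delta$ has a finite limit $\Delta_\infty$, there are constants $m_N$ such that, under $\mathsf P$, the variable $V=\Lambda(X_o)-m_N$ converges in law to $\mathcal N(0,\Delta_\infty^2)$ and $\log(\dd\mathsf P'/\dd\mathsf P)-V+\Delta^2/2\to0$ in probability.
\end{theorem}

Telling the two spectra apart is thus exactly as hard as telling $\mathcal N(0,1)$ from $\mathcal N(\Delta,1)$ with one sample.

\subsection{Outline of the proof}

We first use Gaussian conditioning \cite{bolthausen} to show that the spectrum enters the trajectory only through one random $T\times T$ matrix $A$ (Appendix~\ref{app:reduction}). The network dynamics become a fixed-point equation for the time-by-time covariance. This equation is stable at every $g>1$, because $\gamma,\gamma_0<1$ (Appendix~\ref{app:stability}). Conditioning over polynomially many steps has been used before for message-passing algorithms \cite{liwei}.

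The central step is to compute every derivative of the law of the recording with respect to $A$, to leading order in a Hilbert--Schmidt tensor norm (Appendix~\ref{app:response}). In this norm, an average over a random mode produces square-root cancellations, so the term of order $u_a^j$ in the effect of one mode has size $\eta^j$. We then exchange the modes of one spectrum for those of the other, as in Lindeberg's method, in an order that keeps the first $K$ moments near a straight line (Appendix~\ref{app:exchange}). Along this path, the score is asymptotically $\Lambda$, which is asymptotically Gaussian (Appendices~\ref{app:cycles} and~\ref{app:proofs}).

\subsection{Interpreting the solution}

\begin{corollary}\label{cor}
For the model of Sec.~\ref{sec:model}, let $N^\epsilon\le T\le n\le N^{1-\epsilon}$, without assuming $T/n\to0$. Fix $k\ge2$ and suppose $\kappa_j=\kappa_j'$ for all $j<k$.
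\begin{enumerate}
\item[(a)] If $nT/N^{2-2/k}\to0$, then $\TV(\mathsf P,\mathsf P')\to0$.
\item[(b)] If $nT/N^{2-2/k}\to\infty$ and $|\kappa_k-\kappa_k'|$ is bounded away from zero, then $\TV(\mathsf P,\mathsf P')\to1$.
\end{enumerate}
\end{corollary}

Within this range, neurons and time steps are interchangeable, and the thresholds for their product are $N,\ N^{4/3},\ N^{3/2},\ N^{8/5},\dots$. Below the first, a random-mode network is indistinguishable from an i.i.d.\ one, even when many neurons are recorded simultaneously. Below the second, networks with the same coupling strength and effective rank are indistinguishable. The reduction to two parameters that Ref.~\cite{rmm} found for the four-point function therefore holds for every statistic up to $nT\sim N^{4/3}$, and fails beyond it. Part (a) survives measurement noise or any other processing of $X_o$, since processing cannot increase total variation.

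Every threshold is realized. For $0\le i\le k$, take $\binom ki$ modes with $u_a=i+1$, assigning even $i$ to one spectrum and odd $i$ to the other. Repeat these lists $\lfloor cN\rfloor$ times, for a small $c>0$, and add common modes so that $\kappa_1=1$. The moments then first differ at order $k$. For $k=3$ the lists are $\{1,3,3,3\}$ and $\{2,2,2,4\}$. Taking $k>1/\epsilon$ shows that no recording with $n,T\le N^{1-\epsilon}$ determines the spectrum.

\section{Optimality of the four-point function}

Let $\delta C=X_o^\top X_o/n-I$ be the fluctuation of the recorded time-by-time covariance. The four-point function of Ref.~\cite{rmm} with both lags equal to $d$ has the empirical counterpart, up to normalization,
\begin{equation}
\hat\Psi(d)=\frac nT\sum_{s,t}\delta C_{st}\,\delta C_{s+d,t+d},\qquad d\in\mathbb Z .
\end{equation}

\begin{theorem}\label{thm:four}
In the setting of Theorem~\ref{thm:main}, suppose $nT/N^{4/3}\to0$ and $(nT/N)(\kappa_2'-\kappa_2)\to\mu\in\mathbb R$. Fix absolutely summable weights $h_d=h_{-d}$. There are constants $b_N$ such that $\sum_dh_d\hat\Psi(d)-b_N$ converges in law to
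\begin{equation}
\mathcal N\Big(0,\;4\sum_dh_d^2\Big)\ \text{ under }\mathsf P,\qquad
\mathcal N\Big(\mu\sum_d\frac{h_d\,\gamma^{|d|}}{1-\gamma^2},\;4\sum_dh_d^2\Big)\ \text{ under }\mathsf P' .
\end{equation}
\end{theorem}

The kernel $\gamma^{|d|}/(1-\gamma^2)$ has Fourier transform $|1-\gamma e^{i\omega}|^{-2}$. This is the discrete-time form of the effective-rank term that Ref.~\cite{rmm} predicts for the preactivations.

For $\mu\ne0$, the Cauchy--Schwarz inequality shows that the two Gaussians are best separated when $h_d\propto\gamma^{|d|}$. Their separation is then $\frac{|\mu|}{2}\sqrt{(1+\gamma^2)/(1-\gamma^2)^3}$ standard deviations, which is $\Delta_\infty$. By Theorem~\ref{thm:main}, no other analysis of the recording does better.

The participation ratio is built on the equal-time statistic $\hat\Psi(0)$, which attains only the separation
\begin{equation}
\Delta_\infty\sqrt{\frac{1-\gamma^2}{1+\gamma^2}} .
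\end{equation}
As $g\to\infty$, $\gamma\to2/\pi$, and the factor tends to about $0.65$. As $g\to1^+$, $\gamma\to1$, and it tends to zero. Both limits are taken after $N\to\infty$. Near the transition, almost all of the information about the effective rank lies in time-lagged correlations.

\section{Discussion}
\label{sec:discussion}

\subsection{Static analogs}

Estimating the $k$th moment of the squared singular values of an $N\times N$ matrix from linear sketches takes on the order of $N^{2-2/k}$ measurements \cite{lnw,lw}. Estimating the $k$th moment of a covariance matrix takes $N^{1-2/k}$ independent, fully observed samples \cite{kv}. These works also use cycle statistics. Their lower bounds hold up to constants and rest on matrices with one very large singular value. A countable sequence of transitions \cite{cw} and an error-function profile \cite{rr} are known for Wishart matrices. In our setting the spectra are bounded and the constants are exact. More importantly, the vectors on which $J$ acts are mostly hidden and are generated by $J$ itself through a nonlinear recursion.

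\subsection{Long recordings of few neurons}

We have not determined the thresholds for $T>n$. Adding or discarding data in Corollary~\ref{cor} shows, in this case, that the $k$th moment is invisible if $T\ll N^{1-1/k}$ and visible if $n\gg N^{1-1/k}$. We conjecture that Eq.~\eqref{eq:main} holds whenever $n,T\le N^{1-\epsilon}$. Our proof stops short of this because its error terms are powers of $\sqrt{T/n}$.

\subsection{Other dynamics and mode overlaps}

The proof uses the absence of a leak term and the independence of left and right modes. Continuous time would require a stability estimate with colored mean-field correlations. The mode overlaps studied in Ref.~\cite{rmm} change single-neuron statistics, so they should have their own sequence of thresholds. We treat neither case. We also give no closed form for the centering constants $m_N$ and $b_N$. They can be taken to be medians under $\mathsf P$, which can be simulated.

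\section{Conclusion}

For discrete-time random-mode networks and recordings in the regime \eqref{eq:regime}, the information that activity carries about the connectivity spectrum has an explicit form. The size $nT$ of the recording sets how many moments are accessible, and the nonlinear dynamics enter through the single number $\gamma$.

\appendix

\section{Conventions and standard tools}
\label{app:tools}

We rescale $x$ by $\sqrt q$ and $J$ by $g$. Then $x(t+1)=J\psi(x(t))$, with $J=\sum_a\sqrt{u_a}\,\ell_ar_a^\top$ and $x(0)$ standard Gaussian. For the interpolation, we allow any spectrum with $0\le u_a\le\bar u$ and $\sum_au_a=N+O(1)$. All estimates are uniform over such spectra.

We write $\|\cdot\|$ for the operator norm and $|\cdot|$ for the Euclidean norm of a vector, matrix, or tensor. The $j$th derivative is $\dd^j$. Constants $C$ depend only on $\phi,g,\bar u,\epsilon$ and on fixed orders of derivatives or moments. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(N^{-p})$ for every $p$. We write $Y\prec y$, or $Y=O_\prec(y)$, if $\|Y\|\le N^cy$ w.o.p.\ for every $c>0$. Set
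\begin{equation}
\rho=\sqrt{T/N},\qquad\delta=N^{\epsilon/4}\rho,\qquad\text{so that}\quad \rho\le N^{-\epsilon/2},\quad\delta\sqrt{n/T}\le N^{-\epsilon/4},\quad\eta\le N^{-\epsilon}.
\label{eq:small}
\end{equation}

We use Gaussian concentration, the Gaussian Poincar\'e inequality in $L^p$, and the usual norm bounds for sub-Gaussian matrices and sample covariances obtained from Bernstein's inequality and nets \cite{vershynin}. We also use the following three results.
\begin{enumerate}
\item[(T1)] Let $\nabla^{*m}$ be the adjoint of $\nabla^m$ under a standard Gaussian measure. For smooth, compactly supported tensor fields $U$, $\E(\nabla^{*m}U)^2\le C_m\sum_{l=0}^m\E|\nabla^lU|^2$, with $C_m$ independent of the dimension \cite[Sec.~2.5]{np}.
\item[(T2)] If a polynomial $F$ of a standard Gaussian vector has variance $\sigma^2$, its total variation distance from the Gaussian with the same mean and variance is at most $2\sqrt5\,\sigma^{-2}(\E|\nabla F|^4)^{1/4}(\E\|\nabla^2F\|^4)^{1/4}$ \cite{chatterjee}.
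\item[(T3)] Vectors in $\mathbb R^K$ that have norm at most one and sum to zero can be ordered so that every partial sum has norm at most $K$ (Steinitz's lemma \cite{gs}).
\end{enumerate}

Three linear maps on $T\times T$ matrices recur. The map $\cU$ keeps the strict upper triangle and half the diagonal. The map $\cL$ is defined by $(\cL B)_{s+1,t+1}=\gamma_{st}B_{st}$, with zero first row and column. Finally, $\cR=(1-\cL)^{-1}$, whose adjoint is the map $\cR^*$ of Sec.~\ref{sec:main}. Both $\cL$ and $\cR$ commute with $\cU$ and with transposition. Treating diagonal and off-diagonal parts separately shows that $\cL$, $\cR$, and $\cR^*$ are bounded in both matrix norms.

A dyadic decomposition of the triangle gives $\|\cU B\|\le C\log T\,\|B\|$. Let $\chol B$ be the upper triangular Cholesky factor, so that $(\chol B)^\top\chol B=B$. The matrix $E=\chol B-I$ solves $E=\cU(B-I-E^\top E)$. Hence, by contraction,
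\begin{equation}
\|\chol B-I\|\le C\log T\,\|B-I\|\qquad\text{when }\|B-I\|=o(\log^{-2}T).
\label{eq:chol}
\end{equation}

\section{Reduction to a time-by-time problem}
\label{app:reduction}

Let $X=[x(1),\dots,x(T)]$ and $\Phi=[\psi(x(0)),\dots,\psi(x(T-1))]$, so that $X=J\Phi$. Gram--Schmidt orthogonalization gives $\Phi=\sqrt N\,[v_1,\dots,v_T]R$ with $R$ upper triangular. At a degenerate step, we choose $v_t$ by a fixed rule.

Put $w_{at}=\sqrt N\,r_a^\top v_t$. Given $x(0)$ and the left modes, $v_t$ is determined by the $w_{as}$ with $s<t$, and it is orthogonal to the earlier $v_s$. The $w_{at}$ are therefore independent standard Gaussians, independent of $x(0)$ and the left modes. Moreover $X=YR$, where $Y=\sum_a\sqrt{u_a}\,\ell_aw_a^\top$. Given $w$, the rows of $Y$ are independent $\mathcal N(0,A)$ vectors, with
\begin{equation}
A=\frac1N\sum_au_aw_aw_a^\top .
\end{equation}
Thus $Y=ZP$, where $P=\chol A$ and $\omega=(x(0),Z)$ is a standard Gaussian $N\times(T+1)$ matrix independent of $w$.

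Let $S$ be the shift matrix, $S_{t,t+1}=1$. For any $T\times T$ matrix $H$, define
\begin{equation}
\Phi(H)=\psi\big(x(0)e_1^\top+ZHS\big),\qquad G(H)=\frac1N\Phi(H)^\top\Phi(H).
\end{equation}
The trajectory is then
\begin{equation}
X=ZH,\qquad H=PR,\qquad R^\top R=G(PR).
\label{eq:fixed}
\end{equation}
Column $t$ of $\Phi(PR)$ involves only column $t-1$ of $R$. By induction on columns, any upper triangular solution with positive diagonal is the true $R$. The subscript $o$ denotes the first $n$ rows, so $X_o=Z_oH$.

Call $A$ \emph{typical} if $\|A-I\|\le\rho\log N$. Since $\sum_au_a^2\le CN$, Bernstein's inequality and a net show that $A$ is typical w.o.p.

For i.i.d.\ couplings, the same representation holds with $A=I$. At fixed $N$, taking $u_a=N/M$ and $M\to\infty$ gives $A\to I$ and $\kappa_j\to0$ for $j\ge2$. The law of $(x(0),Y)$, and hence that of $X$, then converges in total variation. The i.i.d.\ case therefore needs no separate treatment.

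\section{Stability of the time-by-time equation}
\label{app:stability}

Partition the recorded neurons, and separately the hidden ones, into \emph{blocks} of between $T$ and $2T$ neurons. A subscript $\cI$ selects a set of rows.

\begin{proposition}\label{prop:stable}
Uniformly over typical $A$, the following hold w.o.p.\ in $\omega$.
\begin{enumerate}
\item[(i)] $\|P-I\|\le\delta$ and $\|R-I\|\le\delta$.
\item[(ii)] $|\dd G(H)[B]-\cL(B+B^\top)|\le\delta^{1/3}|B|$ for all upper triangular $B$.
\item[(iii)] $\|Z_\cI\|+\|\Phi_\cI\|\le C\sqrt T$ for every block $\cI$.
\end{enumerate}
\end{proposition}

Fix a typical $A$. By Eq.~\eqref{eq:chol}, $\|P-I\|\le C\rho\log^2N$. For upper triangular $E$, put $H=P(I+E)$ and
\begin{equation}
\mathcal F(E,\omega)=\cR\big(\cU[G(H)-I-E^\top E]-\cL E\big).
\end{equation}
Then $R=I+E$ solves Eq.~\eqref{eq:fixed} exactly when $E=\mathcal F(E,\omega)$.

Let $\Xi_t=N^{-1}\Phi(I)^\top\mathrm{diag}(\psi'(Ze_t))Z$ for $t<T$. Let $\Omega$ be the event that
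\begin{equation}
\|Z\|,\ \|\Phi(I)\|\le2\sqrt N,\qquad\max_t\|\Xi_t-\E\Xi_t\|\le\delta,\qquad
\|Z_\cI\|\le C\big(\sqrt T+\sqrt{|\cI|\log N}\big)\ \text{ for all row sets }\cI.
\label{eq:Omega}
\end{equation}
The rows involved are independent and sub-Gaussian, so $\Omega$ holds w.o.p. Call $(E,\omega)$ \emph{good} if $\omega\in\Omega$, $\|E\|\le\delta$, and $\|\Phi(H)-\Phi(I)\|\le\delta\sqrt N$. Since $\psi$ is odd, $\Omega$, goodness, and $\mathcal F$ are all \emph{even}, meaning unchanged when any row of $\omega$ changes sign.

\begin{lemma}\label{lem:contract}
Property (ii) holds at every good pair. For two good pairs,
\begin{equation}
|\mathcal F(E,\omega)-\mathcal F(E',\omega')|\le\tfrac12|E-E'|+CN^{-1/2}|\omega-\omega'| .
\end{equation}
\end{lemma}

\begin{proof}
For a good pair, $\|H-I\|\le3\delta$. We claim that, for any $\tilde H$ with $\|\tilde H-I\|\le3\delta$,
\begin{equation}
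\big|N^{-1}\Phi(H)^\top\dd\Phi(\tilde H)[B]-\cL B\big|\le C\sqrt{\delta\log N}\,|B| .
\label{eq:lin}
\end{equation}
The first column of $\dd\Phi(\tilde H)[B]$ vanishes, and column $t+1$ is $\mathrm{diag}(\psi'(Z\tilde He_t))ZBe_t$. We have $|Z(\tilde H-I)e_t|\le6\delta\sqrt N$. The slopes $\psi'(Z\tilde He_t)$ are therefore within $C\sqrt\delta$ of $\psi'(Ze_t)$ outside a set of at most $36\delta N$ rows. By Eq.~\eqref{eq:Omega}, replacing them by $\psi'(Ze_t)$ changes the column by at most $C\sqrt{\delta N\log N}\,|Be_t|$.

Replacing $\Phi(H)$ by $\Phi(I)$, and then $\Xi_t$ by $\E\Xi_t$, changes column $t+1$ in Eq.~\eqref{eq:lin} by at most $C\delta|Be_t|$. The $(s+1,r)$ entry of $\E\Xi_t$ is $\E[\psi(z_s)\psi'(z_t)z_r]$, for independent standard Gaussians $z_0,\dots,z_T$. It equals $\gamma_{st}$ if $r=s$ and vanishes otherwise. Summing over columns proves Eq.~\eqref{eq:lin}. Taking $\tilde H=H$ gives (ii).

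For two good pairs, write $N(G-G')=\Phi^\top(\Phi-\Phi')+(\Phi-\Phi')^\top\Phi'$. In the first term, replace $\omega'$ by $\omega$ inside $\Phi'$, at a cost of $C\sqrt N|\omega-\omega'|$. Then integrate Eq.~\eqref{eq:lin} along the segment from $H'$ to $H$. Treat the second term symmetrically. Since $H-H'=P(E-E')$, we get
\[
\big|G-G'-\cL(E-E')-(\cL(E-E'))^\top\big|\le o(1)|E-E'|+CN^{-1/2}|\omega-\omega'| .
\]
The linear term cancels in $\mathcal F$, and $|E^\top E-E'^\top E'|\le2\delta|E-E'|$.
\end{proof}

\begin{lemma}\label{lem:decouple}
Let $H(\omega)$ be even and $CN^{-1/2}$-Lipschitz in the Euclidean norms, with $\|H\|\le2$. Let $H_*$ be deterministic, with $\|H_*\|\le2$ and $H-H_*\prec y$, where $\rho\le y\le1$. Then $\Phi(H)-\Phi(H_*)\prec y\sqrt N$. Moreover, $\|\Phi(H)_\cI\|\le C\sqrt T$ w.o.p.\ for every block $\cI$.
\end{lemma}

\begin{proof}
Let $z_i$ be row $i$ of $Z$. The entry $k_{it}=(Z(H-H_*))_{it}$ changes sign with row $i$ of $\omega$, so it has mean zero. Its gradient has norm at most $\|H-H_*\|+C|z_i|/\sqrt N$. The $L^p$ Poincar\'e inequality gives $\max_t|k_{it}|\prec y$, with corresponding moment bounds.

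For a unit vector $v\in\mathbb R^T$, entry $i$ of $(\Phi(H)-\Phi(H_*))v$ also has mean zero. Its gradient has norm at most
\[
C\big(\max_t|k_{it}|+\|H-H_*\|+|z_i|/\sqrt N\big).
\]
Hence $\E|(\Phi(H)-\Phi(H_*))v|^2\le N^{1+c}y^2$ for every $c>0$ and large $N$. On the set $\{\|Z\|\le2\sqrt N\}$, the norm $|(\Phi(H)-\Phi(H_*))v|$ is $C$-Lipschitz in $\omega$. Apply Gaussian concentration to a Lipschitz extension, and take a union bound over a net of $5^T$ vectors $v$. This adds $C\sqrt T\le Cy\sqrt N$ and proves the first claim.

The entries of $\Phi(H)v$ have mean zero and gradients of norm at most $C(1+|z_i|/\sqrt N)$. So $\E|\Phi(H)_\cI v|^2\le CT$, and the same net argument proves the second claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stable}]
We first treat a deterministic $H_*=I+B$ with $\|B\|\le3\delta$. The rows of $\Phi(H_*)$ are independent and sub-Gaussian, so $G(H_*)-\E G(H_*)\prec\rho$. Put $Q=H_*^\top H_*$ and $\beta_t=\E\psi'(\sqrt{Q_{tt}}\,z)$. Because $\psi$ is odd, its Hermite expansion gives
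\[
\E G(H_*)_{s+1,t+1}=\begin{cases}\beta_s\beta_tQ_{st}+O(|Q_{st}|^3),&s\ne t,\\ 1+\gamma_0(Q_{tt}-1)+O(|Q_{tt}-1|^2),&s=t.\end{cases}
\]
The first row and column of $\E G(H_*)$ are those of $I$. The cubic remainders have row sums $O(\|B\|^3)$, and $\beta_t=\sqrt\gamma+O(\|B\|)$. Therefore
\begin{equation}
G(H_*)=I+\cL(B+B^\top)+O_\prec(\rho+\|B\|^2).
\label{eq:mean}
\end{equation}

Now iterate $E_0=0$ and $E_{m+1}=\mathcal F(E_m,\omega)$, with $H_m=P(I+E_m)$. Let $\delta_1=N^{\epsilon/8}\rho$. Let $\Omega_m$ be the set of $\omega\in\Omega$ such that $\|E_l\|\le\delta_1$ for $l\le m$ and $\|\Phi(H_l)-\Phi(I)\|\le\delta\sqrt N/2$ for $l<m$. By Lemma~\ref{lem:contract}, $E_m$ is even and $CN^{-1/2}$-Lipschitz on $\Omega_m$, uniformly in $m$.

Extend $E_m$ from $\Omega_m$ to all $\omega$ by Kirszbraun's theorem. Average the extension over row sign changes, and project it onto the convex set of upper triangular matrices of operator norm at most $\delta_1$. The result $\tilde E$ is even, has the same Lipschitz constant, and equals $E_m$ on $\Omega_m$. Let $\tilde H=P(I+\tilde E)$.

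Lemma~\ref{lem:decouple} with $H_*=I$ gives $\|\Phi(\tilde H)-\Phi(I)\|\le\delta\sqrt N/2$ w.o.p. Concentration and a net give $\tilde H-\E\tilde H\prec\rho$. Lemma~\ref{lem:decouple} with $H_*=\E\tilde H$ then gives $G(\tilde H)-G(\E\tilde H)\prec\rho$. We apply Eq.~\eqref{eq:mean} with $B=\E\tilde H-I=\tilde E+O_\prec(\rho)$. Since $\delta_1^2\le\rho$,
\[
G(\tilde H)=I+\cL(\tilde E+\tilde E^\top)+O_\prec(\rho),\qquad\text{and hence}\qquad \mathcal F(\tilde E,\omega)\prec\rho .
\]
Thus $\Omega_m\setminus\Omega_{m+1}$ has probability $O(N^{-p})$ for every $p$, uniformly in $m$. It follows that $\Omega_{N+1}$ holds w.o.p.

On this event, $|E_{N+1}-E_N|\le2^{-N}\sqrt T$. By induction with Lemma~\ref{lem:contract}, all later iterates stay within $2^{1-N}\sqrt T$ of $E_N$ and remain good. They converge to a good fixed point, which proves (i) and (ii). Property (iii) is standard for $Z$. For $\Phi$, it follows from Lemma~\ref{lem:decouple} at $m=N$.
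\end{proof}

\section{Response of the recording}
\label{app:response}

Let $\mathcal G$ be the set of $(\omega,A)$ satisfying (i)--(iii). There, the derivative of $\cU[R^\top R-G(PR)]$ in $R$ is $1-\cL+o(1)$, which has a bounded inverse. All derivatives of $G$ are bounded by powers of $N$. By the implicit function theorem, $R$ is smooth within distance $N^{-C}$ of $\mathcal G$, and (i)--(iii) hold there with doubled bounds.

Mollification gives a smooth cutoff $0\le\chi(\omega,A)\le1$ that is supported in this neighborhood, equals one near $\mathcal G$, and has each derivative bounded by a power of $N$. On its support, (iii) implies $\|Z_o\|,\|\Phi_o\|\le C\sqrt n$ and $\|\Phi\|\le C\sqrt N$.

\subsection{A norm for higher derivatives}

Consider a tensor with at least two legs, each a Euclidean space. A space of matrices counts as one leg. Splitting the legs into nonempty sets of inputs and outputs turns the tensor into a linear map between Hilbert tensor products. Let $\|\cdot\|_*$ be the largest operator norm over all such splits.

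This norm is submultiplicative when two tensors are contracted along a single leg. Indeed, for any split of the remaining legs, we can label the two tensors $\cT_1,\cT_2$ so that $\cT_1$ has an input and $\cT_2$ has an output. The contraction is then the composition $(1\otimes\cT_2)(\cT_1\otimes1)$, with the shared leg an output of $\cT_1$ and an input of $\cT_2$.

For a smooth map $F$ at a given point, define
\[
[F]_\lambda=\max_{1\le j\le4K+2}\lambda^{1-j}\,\|\dd^jF\|_* ,
\]
where the value of $F$ counts as a leg. Each derivative of a composition or an implicit function is a finite sum of tree contractions. The vertices are derivatives of the given maps and, for an implicit function, the inverse of the relevant partial derivative. A tree whose vertices have orders $j_v$ has total order $1+\sum_v(j_v-1)$, so the powers of $\lambda$ match. This gives the following rule.
\begin{enumerate}
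\item[(R)] Compositions and implicit functions of maps with bounded $[\cdot]_\lambda$ have bounded $[\cdot]_\lambda$, provided the required inverse is bounded. Changing the given maps by $o(1)$ in $[\cdot]_\lambda$ changes the result by $o(1)$.
\end{enumerate}

Three kinds of maps have bounded $[\cdot]_\lambda$. The first is a bounded linear map. The second is the entrywise map $B\mapsto\psi(B_0+\lambda B)/\lambda$, whose derivatives are diagonal tensors. The third is the product of two matrices with dimensions $O(\lambda^2)$, at a point where both have bounded operator norm. To see this, note that each split of the tensor $\tr(B_1B_2B_3)$ has norm equal to the square root of one of the three dimensions.

Write $F\approx F'$ if $[F-F']_{\sqrt n}=o(1)$. Put $\zeta=Z_o/\sqrt n$, and hold the other coordinates of $\omega$ fixed.

\begin{lemma}\label{lem:jet}
Uniformly on the support of $\chi$, $H(\zeta,A)\approx\cU\cR A$.
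\end{lemma}

\begin{proof}
Decompose
\[
G=\frac TN\sum_{\text{hidden blocks }\cI}\frac{\Phi_\cI^\top\Phi_\cI}{T}+\frac nN\,\frac{\Phi_o^\top\Phi_o}{n}.
\]
By (iii) and (R), each hidden summand has bounded $[\cdot]_{\sqrt T}$ as a function of $H$. There are at most $N/T$ of them. The derivatives of order at least two of the first term therefore contribute $O(\sqrt{T/n})$ to $[G]_{\sqrt n}$. The second term, as a function of $(H,\zeta)$, has $[\cdot]_{\sqrt n}=O(n/N)$. Together with (ii), this gives $G\approx\cL(H+H^\top)$ on upper triangular $H$.

Likewise, (i) and $T/n\to0$ give $R^\top R\approx R+R^\top$, $P^\top P\approx P+P^\top$, and $PR\approx P+R$. By (R), we may replace the equations $P^\top P=A$, $R^\top R=G$, and $H=PR$ by their linear versions
\[
\dd P=\cU\,\dd A,\qquad\dd R=\cL\,\dd H,\qquad\dd H=\dd P+\dd R .
\]
Their solution is $\dd H=\cU\cR\,\dd A$.
\end{proof}

\subsection{Derivatives of the law of the recording}

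Let $\varphi_Q$ be the density of an $n\times T$ matrix with independent $\mathcal N(0,Q)$ rows. For a tensor $\cT$ with $j$ legs in the symmetric $T\times T$ matrices, define
\begin{equation}
\mathcal W[\cT]=\frac{\dd_B^j\,\varphi_{I+\cR B}\big|_{B=0}[\cT]}{\varphi_I}.
\end{equation}
By the heat equation, a derivative of $\varphi_Q$ in direction $B$ acts as $\frac12\sum_{i\le n}\nabla_i^\top B\nabla_i$, where $\nabla_i$ is the gradient in row $i$. So $\mathcal W[\cT]$ is the Hermite polynomial with coefficient tensor $2^{-j}(\cR^{\otimes j}\cT)\otimes I_n^{\otimes j}$. Its $L^2$ norm is at most $Cn^{j/2}|\cT|$.

\begin{proposition}\label{prop:response}
Let $f$ be smooth with $|f|\le1$, let $F(A)=\E_\omega[\chi f(X_o)]$, and let $1\le j\le2K+1$. For all $A$, $|\dd^jF(A)[\cT]|\le N^C|\cT|$. Uniformly in $f$, $\cT$, and typical $A$,
\begin{equation}
\dd^jF(A)[\cT]=\E_\omega\big[f(X_o)\,\mathcal W[\cT](Z_o)\big]+o(1)\,n^{j/2}|\cT| .
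\end{equation}
\end{proposition}

\begin{proof}
Fix $A$. We convert a change of $A$ into a change of $Z_o$. For $A'$ near $A$, define $\Theta(\zeta,A')$ locally by
\[
\Theta\,H(\Theta,A)=\zeta\,H(\zeta,A'),\qquad\Theta(\zeta,A)=\zeta .
\]
This is possible because the derivative of the left side in $\Theta$ is $1+o(1)$. The reference function $H^0(A')=\chol(I+\cR(A'-A))$ leads in the same way to $\Theta^0=\zeta H^0(A')$. At $A'=A$, we have $H^0\approx\cU\cR A'\approx H$ and $\|H-H^0\|=O(\delta)$. By (R), $\Theta\approx\Theta^0$, and both have bounded $[\cdot]_{\sqrt n}$.

Let $\tilde f$ denote $f(X_o)$ as a function of $Z_o$ at the fixed $A$, and let $\nabla$ be the gradient in $Z_o$. At $A'$, the value of $f(X_o)$ is $\tilde f(\sqrt n\,\Theta)$. The chain rule gives
\[
\dd_{A'}^jf(X_o)\big|_{A'=A}[\cT]=\sum_{m=1}^j\langle\nabla^m\tilde f,U_m\rangle,\qquad
U_m=\sum_{\pi}\Big(\bigotimes_{b\in\pi}\sqrt n\,\dd_{A'}^{|b|}\Theta\Big)\cT ,
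\]
where $\pi$ runs over partitions of the $j$ legs into $m$ parts. Define $U_m^0$ from $\Theta^0$ in the same way.

View $\sqrt n\,\nabla^l\dd_{A'}^r\Theta$ as a map from its $r$ legs in $A'$ to its other legs. Since $\nabla=n^{-1/2}\dd_\zeta$, its norm is at most
\[
C\,n^{1/2}\,n^{-l/2}\,n^{(l+r-1)/2}=Cn^{r/2}.
\]
It differs from the corresponding map for $\Theta^0$ by $o(n^{r/2})$. Operator norms multiply under tensor products. Hence, on the support of $\chi$,
\begin{equation}
|\nabla^l(U_m-U_m^0)|\le o(1)\,n^{j/2}|\cT|,\qquad 0\le l\le m .
\label{eq:U}
\end{equation}

Now differentiate $F$ and integrate by parts in $Z_o$. This gives $\dd^jF[\cT]=\E_\omega[\tilde f\,W]$, where $|W|\le N^C|\cT|$, which proves the first claim. The terms of $W$ that contain derivatives of $\chi$ vanish on $\mathcal G$.

The matrix $Z_oH^0(A')$ has density $\varphi_{I+\cR(A'-A)}$. The same integration by parts for the reference map therefore gives $\sum_m\nabla^{*m}U_m^0=\mathcal W[\cT]$. So, on $\mathcal G$,
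\[
W-\mathcal W[\cT]=\sum_m\nabla^{*m}\big(\chi(U_m-U_m^0)\big).
\]
For typical $A$, $\mathcal G$ holds w.o.p. The right side then has $L^2$ norm $o(n^{j/2}|\cT|)$, by (T1) and Eq.~\eqref{eq:U}. The complement of $\mathcal G$ contributes less than any inverse power of $N$ times $|\cT|$.
\end{proof}

\section{Exchanging modes}
\label{app:exchange}

Let $\partial$ be the symmetric matrix of derivatives defined by $\dd F[B]=\tr(B\partial)F$, and put
\[
\cD_j=\frac{2^{j-1}}{jN^j}\tr\partial^j,\qquad p_j(u)=\sum_au_a^j,\qquad 1\le j\le K .
\]
The tensor of $\tr\partial^j$ is an orthogonal projection of $\sum_{t_1,\dots,t_j}\bigotimes_le_{t_l}e_{t_{l+1}}^\top$, with cyclic indices. Its norm is at most $T^{j/2}$.

Let $F$ be as in Proposition~\ref{prop:response}, and let $\E_u$ denote expectation under the spectrum $u$. Since $A$ is typical w.o.p., any product $\cD$ of the operators $\cD_j$ of total order $k\le2K+1$ satisfies $\E_u\cD F=O(\eta^k)$. For an even polynomial $\Pi$, we have $\Pi(\nabla)\varphi_I(X)=\varphi_I(X)\,\E_{Z'}\Pi(X+iZ')$. Comparing with Eq.~\eqref{eq:cycle} gives
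\begin{equation}
\E_u\cD_jF=\frac{\eta^j}{2j}\,\E_u[f(X_o)\Lambda_j(Z_o)]+o(\eta^j).
\label{eq:Dj}
\end{equation}

\begin{proposition}\label{prop:path}
Suppose $\Delta=O(1)$. There is a continuous path of spectra $u(\theta)$, $0\le\theta\le1$, from $u$ to $u'$ such that, uniformly in $\theta$ and in measurable $f$ with $|f|\le1$,
\begin{equation}
\E_{u(\theta)}f(X_o)-\E_uf(X_o)=\int_0^\theta\E_{u(\theta')}[f(X_o)\Lambda(Z_o)]\,\dd\theta'+o(1).
\label{eq:path}
\end{equation}
\end{proposition}

\begin{proof}
By approximation, it suffices to treat smooth $f$. We have $\partial_{u_a}\E_uF=N^{-1}\E_u[w_a^\top(\partial F)w_a]$. Gaussian integration by parts in $w_a$ gives
\[
\E_u[w_a^\top(\partial^jF)w_a]=\E_u\tr\partial^jF+\frac{2u_a}N\,\E_u[w_a^\top(\partial^{j+1}F)w_a].
\]
Iterating this identity,
\begin{equation}
\partial_{u_a}\E_uF=\sum_{j=1}^K\frac{\partial p_j}{\partial u_a}\,\E_u\cD_jF+\frac{(2u_a)^K}{N^{K+1}}\,\E_u[w_a^\top(\partial^{K+1}F)w_a].
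\label{eq:ibp}
\end{equation}
The tensor in the last term has norm at most $|w_a|^2T^{K/2}$. By Proposition~\ref{prop:response}, that term is $O(\sqrt T\eta^{K+1})$. The same identity and bound hold with $F$ replaced by $\cD F$, for $\cD$ of order at most $K$.

For $c\in\mathbb R^K$, let $e(c)$ be the series $\exp(\sum_jc_j\cD_j)$ truncated at total order $K$. Define
\[
\mathcal E(u,p)=\E_u[e(p-p(u))F].
\]
The operator $\cD_je-\partial e/\partial c_j$ contains only terms of order between $K+1$ and $2K$. Hence, when $|p-p(u)|\le C$, Eq.~\eqref{eq:ibp} gives
\begin{equation}
\partial_{u_a}\mathcal E=O(\sqrt T\eta^{K+1}),\qquad
\partial_{p_j}\mathcal E=\E_u\cD_jF+O(\eta^{j+1}),\qquad
\mathcal E=\E_uF+O(\eta).
\label{eq:E}
\end{equation}

Pad $u$ and $u'$ with zeros to a common length $M$. Order the modes by applying (T3) to the bounded vectors $(u_a'^{\,j}-u_a^j)_{j\le K}$, after subtracting their average. As $\theta$ crosses $[(a-1)/M,a/M]$, move $u_a$ linearly to $u_a'$. Then $p(u(\theta))$ stays within $O(1)$ of $p(\theta)=(1-\theta)p(u)+\theta p(u')$. In particular, $\sum_au_a(\theta)=N+O(1)$.

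Integrate the derivative of $\mathcal E(u(\theta),p(\theta))$ using Eq.~\eqref{eq:E}. Since $\sum_a|u_a'-u_a|\le2N$, the derivatives in $u$ contribute $O(N\sqrt T\eta^{K+1})=o(1)$. For the derivatives in $p$, we have $\dd p_j/\dd\theta=N(\kappa_j'-\kappa_j)$. This vanishes for $j=1$, and $N\eta^j|\kappa_j'-\kappa_j|\le C\Delta$ for $2\le j\le K$. Equation~\eqref{eq:Dj} now gives the result, since $\chi=1$ w.o.p.
\end{proof}

\section{Cycle statistics}
\label{app:cycles}

\begin{lemma}\label{lem:cycles}
Suppose $\Delta\to\Delta_\infty<\infty$.
\begin{enumerate}
\item[(a)] $\Lambda(Z_o)$ has mean zero and variance $\Delta_\infty^2+o(1)$, and it converges in law to $\mathcal N(0,\Delta_\infty^2)$.
\item[(b)] There are constants $m(\theta)$ such that $\Lambda(X_o)-\Lambda(Z_o)-m(\theta)\to0$ in probability under $u(\theta)$, uniformly in $\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Variance.} With cyclic indices $l=1,\dots,j$, and with colons denoting Wick ordering,
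\[
\Lambda_j(Z_o)=(nT)^{-j/2}\sum_{\{i_l\},\{t_l\},\{d_l\ge0\}}\Big(\prod_l\gamma_{t_lt_{l+1}}^{\,d_l}\Big):\!\prod_lZ_{i_l,t_l+d_l}\,Z_{i_l,t_{l+1}+d_l}\!:\;.
\]
This lies in the Wiener chaos of degree $2j$, so the $\Lambda_j$ are centered and mutually orthogonal. The second moment is a sum over bijections between the $2j$ factors of two copies of this expression.

Fix a bijection and the lags $d_l,d_l'$ of the two copies. The bijection links the neuron indices into at most $j$ closed chains, each contributing a factor $n$. It also links the time indices into at most $j$ chains, each contributing at most $T$. Both numbers equal $j$ only if the bijection preserves the pairs that share a neuron index and the pairs that share a time index. There are $2j$ such bijections, namely the rotations and reflections of the cycle.

After relabeling, each of these imposes $t_l+d_l=t_l'+d_l'$ and $t_{l+1}+d_l=t_{l+1}'+d_l'$. The constraints are solvable exactly when $d_l-d_l'$ equals a common value $d$. They then have $(1+o(1))T^j$ solutions, of which $o(T^j)$ have some $t_l=t_{l+1}$. Dominated convergence in the lags gives
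\begin{equation}
\E\Lambda_j(Z_o)^2\to2j\sum_{d\in\mathbb Z}\Big(\frac{\gamma^{|d|}}{1-\gamma^2}\Big)^j=\frac{2j\,(1+\gamma^j)}{(1-\gamma^j)(1-\gamma^2)^j}.
\label{eq:var}
\end{equation}
Since $\kappa_j,\kappa_j'\le\bar u^{\,j-1}$, the terms $j>K$ in Eq.~\eqref{eq:main} sum to $O(N^2\eta^{2K+2})=o(1)$. This proves the variance claim.

\emph{Normality.} Write $\tilde X=X+iZ'$ and
\[
B=\frac{\tilde X^\top\tilde X}{\sqrt{nT}}=\frac{(X^\top X-nI)-(Z'^\top Z'-nI)+i(X^\top Z'+Z'^\top X)}{\sqrt{nT}} .
\]
Then
\begin{equation}
\nabla\Lambda_j(X)=\frac{2j}{\sqrt{nT}}\,\E_{Z'}\,\tilde X\,\cR\big[(\cR^*B)^{j-1}\big].
\label{eq:grad}
\end{equation}
At $X=Z_o$, all moments of $\|B\|$ and $\|\tilde X\|/\sqrt n$ are bounded. An $n\times T$ matrix satisfies $|\cdot|\le\sqrt T\|\cdot\|$, so $|\nabla\Lambda_j|=O(1)$ in every $L^p$.

A variation $\dot X$ with $|\dot X|=1$ gives $|\dot B|=O(T^{-1/2})$, and $\ddot B=2\dot X^\top\dot X/\sqrt{nT}$ has trace norm $2/\sqrt{nT}$. Hence $\|\nabla^2\Lambda_j\|=O(1/T)$ in every $L^p$. Now (T2) proves (a) when $\Delta_\infty>0$. When $\Delta_\infty=0$, the variance bound suffices.

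\emph{Replacing $Z_o$ by $X_o$.} Consider the event that $(\omega,A)\in\mathcal G$ and $\|Z_o^\top Z_o-nI\|\le C\sqrt{nT}$, which holds w.o.p. On it, $\|X_o-Z_o\|\le C\delta\sqrt n$. The matrix $B$ therefore changes between $Z_o$ and $X_o$ by $O(\delta\sqrt{n/T})=o(1)$ in operator norm, in every moment over $Z'$. Equation~\eqref{eq:grad} gives
\[
|\nabla\Lambda(X_o)|=O(1),\qquad|\nabla\Lambda(X_o)-\nabla\Lambda(Z_o)|=o(1).
\]
On the same event, $\|\dd_\omega G\|\le CN^{-1/2}$ at fixed $H$, and $\|\dd_wA\|\le2\sqrt{\bar u\|A\|/N}$. By the implicit function theorem, the differential of $H$ in $(\omega,w)$ has norm $O(N^{-1/2})$. The differential of $X_o-Z_o=Z_o(H-I)$ thus has norm $O(\delta+\sqrt{n/N})=o(1)$.

It follows that the gradient of $\chi\cdot[\Lambda(X_o)-\Lambda(Z_o)]$ in $(\omega,w)$ is $o(1)$ w.o.p. It is also bounded everywhere by a power of $N$. By the Poincar\'e inequality, the variance of this function tends to zero. Taking $m(\theta)$ to be its mean proves (b).
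\end{proof}

\section{Proofs of the main results}
\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By passing to subsequences, we may assume $\Delta\to\Delta_\infty\in[0,\infty]$. Suppose first that $\Delta_\infty<\infty$, and set $V=\Lambda(X_o)-m(0)$.

Insert $f=e^{i\nu V}$, with $\nu\in\mathbb R$, into Eq.~\eqref{eq:path}. By Lemma~\ref{lem:cycles}, after dividing by $e^{-\nu^2\Delta_\infty^2/2}$, the function $y(\theta)=e^{i\nu(m(\theta)-m(0))}$ satisfies
\[
y(\theta)=1+i\nu\Delta_\infty^2\int_0^\theta y(\theta')\,\dd\theta'+o(1).
\]
Gr\"onwall's inequality gives $y(\theta)\to e^{i\nu\theta\Delta_\infty^2}$ for every $\nu$. Hence $m(\theta)-m(0)\to\theta\Delta_\infty^2$. Under $u(\theta)$, it follows that $\Lambda(Z_o)-(V-\theta\Delta_\infty^2)\to0$ in probability, and that $V$ converges in law to $\mathcal N(\theta\Delta_\infty^2,\Delta_\infty^2)$.

Fix $L$, and let $\mathsf P^L_\theta$ be the law of the recording under $u(\theta)$, restricted to $\{|V|\le L\}$. Since $\Lambda(Z_o)$ is bounded in $L^2$, Eq.~\eqref{eq:path} becomes
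\[
\mathsf P^L_\theta=\mathsf P^L_0+\int_0^\theta(V-\theta'\Delta_\infty^2)\,\mathsf P^L_{\theta'}\,\dd\theta'+o(1)
\]
in total variation norm. By Gr\"onwall's inequality, $\mathsf P^L_1=e^{V-\Delta_\infty^2/2}\,\mathsf P^L_0+o(1)$. The variable $V$ is tight under both laws, so we may let $L\to\infty$. This proves the statement about the likelihood ratio. It also gives, for standard Gaussian $z$,
\[
\TV(\mathsf P,\mathsf P')\to\tfrac12\,\E\big|e^{\Delta_\infty z-\Delta_\infty^2/2}-1\big|=\erf(\Delta_\infty/\sqrt8).
\]

Now suppose $\Delta_\infty=\infty$. Discard time steps one at a time until $T=\lceil N^{\epsilon/4}\rceil$, and then neurons until $n=\lceil N^{\epsilon/2}\rceil$. Every intermediate recording satisfies Eq.~\eqref{eq:regime} with $\epsilon/4$ in place of $\epsilon$. Each step changes the terms $j\le K$ of $\Delta^2$ by a factor $1+o(1)$, the remaining terms sum to $o(1)$, and the last recording has $\Delta\to0$. For any $L$, we can therefore stop at a recording with $\Delta\to L$. Discarding data cannot increase total variation, so $\liminf\TV(\mathsf P,\mathsf P')\ge\erf(L/\sqrt8)$ for every $L$.
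\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
We have $N\eta^k=(nT/N^{2-2/k})^{k/2}$ and $\Delta\le CN\eta^k$. In case (b), we also have $\Delta\ge cN\eta^k$ for some $c>0$. In case (a), enlarge $n$ by a factor that diverges slowly enough to keep $N\eta^k\to0$. In case (b), shrink $T$ by a factor that diverges slowly enough to keep $N\eta^k\to\infty$. The new recording satisfies Eq.~\eqref{eq:regime} with $\epsilon/2$ in place of $\epsilon$. Theorem~\ref{thm:main} and the monotonicity of total variation give both claims.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:four}]
Since $N\eta^3\to0$, we have $\Lambda(Z_o)=(\mu/4)\Lambda_2(Z_o)+o(1)$ in $L^2$, and $\Delta$ has a finite limit. Write the statistic as $\mathcal Q(X_o)$, where
\[
\mathcal Q(X)=\tr\big(B_0\,\mathcal K[B_0]\big),\qquad B_0=\frac{X^\top X-nI}{\sqrt{nT}},\qquad\mathcal K[B]_{st}=\sum_dh_dB_{s+d,t+d}.
\]
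The map $\mathcal K$ is self-adjoint and bounded in both matrix norms, and $\nabla\mathcal Q=4X\mathcal K[B_0]/\sqrt{nT}$. The gradient and Hessian estimates of Lemma~\ref{lem:cycles} therefore apply to $\mathcal Q$. Under $\mathsf P$, $\mathcal Q(X_o)-\mathcal Q(Z_o)$ is a constant up to an error that vanishes in probability. Moreover, (T2) applies to every linear combination of $\mathcal Q(Z_o)$ and $\Lambda(Z_o)$.

The polynomial $\mathcal Q(Z_o)$ has chaos components of degrees $0$, $2$, and $4$. The degree-two component is $2h_0(|Z_o|^2-nT)/n$ plus terms of variance $O(1/nT)$. Its variance is thus $O(T/n)=o(1)$. For the degree-four component, the count that led to Eq.~\eqref{eq:var}, with $j=2$, gives
\[
\mathrm{Var}\,\mathcal Q(Z_o)\to4\sum_dh_d^2,\qquad
\mathrm{Cov}\big(\mathcal Q(Z_o),\Lambda_2(Z_o)\big)\to4\sum_d\frac{h_d\,\gamma^{|d|}}{1-\gamma^2}.
\]
By Theorem~\ref{thm:main}, the centered statistic and the log-likelihood ratio are therefore jointly asymptotically Gaussian under $\mathsf P$. Their limiting covariance is $\mu\sum_dh_d\gamma^{|d|}/(1-\gamma^2)$. Le Cam's third lemma \cite[Example~6.7]{vdv} states that passing to $\mathsf P'$ shifts the limiting mean of the statistic by this covariance and preserves its variance.
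\end{proof}

\end{document}
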